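# Rényi–Fisher Information along Heat Flow Determines Sub-Gaussian Laws on the Line at Every Non-Integer Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi–Fisher information $I_\alpha$ is twice the derivative of Rényi entropy along heat flow. We ask whether the curve $t\mapsto I_\alpha(X+\sqrt tZ)$, for a single order $\alpha$, determines the law of $X$ up to translation and reflection. For sub-Gaussian laws on the line, we answer this for every $\alpha\in(0,1)\cup(1,\infty)$: it does if and only if $\alpha$ is not an integer. At a non-integer order, any unbounded set of times suffices, and the large-time expansion of the curve diverges for every sub-Gaussian law that is not Gaussian. At each integer order $k\ge2$, a sufficiently sparse Bernoulli–Gaussian variable has the same curve as a nonnegative sub-Gaussian variable. The uniqueness proof recovers the complex zeros of the moment generating function from the monodromy of a first-order differential equation.

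## I. Introduction

Let $\alpha\in(0,1)\cup(1,\infty)$. For a density $p$ on $\mathbb R^n$, the Rényi entropy, Rényi entropy power and Rényi–Fisher information are
$$
h_\alpha=\frac1{1-\alpha}\log\int p^\alpha dx,\qquad N_\alpha=e^{\frac2nh_\alpha},\qquad I_\alpha=\alpha\frac{\int|\nabla p|^2p^{\alpha-2}dx}{\int p^\alpha dx}.
$$
The Tsallis–Fisher information is $\hat I_\alpha=I_\alpha\int p^\alpha dx$. Except in Section III-B, we take $n=1$.

We call $X$ *sub-Gaussian* if $\mathbb Ee^{c|X|^2}<\infty$ for some $c>0$. We call $X$ and $Y$ *congruent* if $Y$ has the law of $X+a$ or $-X+a$ for a constant $a$. Constants count as Gaussian.

Let $Z$ be standard Gaussian and independent of $X$, and let $p_t$ be the density of $X_t=X+\sqrt tZ$. The Rényi version of de Bruijn's identity [1] reads
$$
\frac d{dt}h_\alpha(X_t)=\frac12I_\alpha(X_t).\tag{1}
$$
It applies to every sub-Gaussian $X$ and $t>0$, since $p_t$ has Gaussian decay while $p_t'/p_t$ and $p_t''/p_t$ grow at most polynomially, locally uniformly in $t$.

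A Gaussian $X$ satisfies, at every order,
$$
I_\alpha(X_t)\operatorname{Var}(X_t)=1,\qquad N_\alpha(X_t)=N_\alpha(X)+N_\alpha(\sqrt tZ).\tag{2}
$$
In the Shannon case $\alpha=1$, each identity characterizes the Gaussian, as the equality case of the Cramér–Rao inequality or of the entropy power inequality. Wu and Yu [1] showed that for $\alpha\ne1$ Gaussians do not minimize $N_\alpha I_\alpha$, and that the entropy power inequality fails even with a Gaussian summand. Extremality therefore no longer identifies the Gaussian. This suggests a question.

*Can a non-Gaussian law satisfy (2) along the whole heat flow? More generally, for which orders does the curve $t\mapsto I_\alpha(X_t)$ determine $X$ up to congruence?*

At $\alpha=1$, the second question is the MMSE conjecture of Guo, Wu, Shamai and Verdú [2]. Ledoux [3] and Mansanarez, Poly and Swan [4] proved it under conditions on the cumulants, and it was recently disproved for general laws [5]. At $\alpha=2$ the answer is classically negative. The curve depends only on the modulus of the characteristic function, so it cannot separate $U+V$ from $U-V$ for independent $U,V$ (compare [6]). At an integer order $k$, the curve encodes the law of the sample variance of $k$ observations. The first question then becomes the $\chi^2$ problem of Kagan, Linnik and Rao [7], [8], which we do not address. We know of no earlier result on either question at non-integer orders.

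The closest work in method is that of Zhang [9], who proved by Borel summation that the MMSE of a sub-Gaussian input is analytic at zero signal-to-noise ratio only if the input is Gaussian. The zeros of the moment generating function, and the splitting of a multiple zero according to a Hermite polynomial, already appear there. To compare two arbitrary laws, we must also separate the contributions of $X,-X,Y,-Y$, which can cancel one another. Non-integer powers make this possible. Our reduction of a Laplace integral modulo exact forms follows a standard idea from the theory of asymptotic integrals [10], [11].

### A. Our Contributions

1. For every non-integer $\alpha>0$, two sub-Gaussian variables with the same $I_\alpha$ at an unbounded set of times are congruent (Theorem 1). No symmetry, boundedness or condition on cumulants is needed.
2. For such $\alpha$, either identity in (2), holding at an unbounded set of times, characterizes the Gaussian among sub-Gaussian laws. So does convergence of the large-time expansion of $I_\alpha(X_t)$ (Theorem 2).
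3. For every integer $k\ge2$, we construct non-congruent sub-Gaussian variables with the same $h_k$ and $I_k$ at all times (Theorem 3).
4. The same dichotomy holds for sub-Gaussian vectors in every dimension if the noise covariance is allowed to vary (Corollary 1).

**Table I. Results for sub-Gaussian laws on the line.**

| Order | Does the curve determine the law up to congruence? | When does its expansion in $1/t$ converge? |
|---|---|---|
| $\alpha>0$, $\alpha\notin\mathbb Z$ | Yes (Thm. 1) | Only for Gaussians (Thm. 2) |
| $\alpha=2,3,\dots$ | Not in general (Thm. 3) | Always (Remark 2) |

### B. Organization

Section II treats non-integer orders and Section III treats integer orders. Section IV contains concluding remarks. The Appendix proves three lemmas on differential equations that are used in Section II.

## II. Non-integer orders

**Theorem 1.** *Let $\alpha>0$ be a non-integer, and let $X,Y$ be non-congruent sub-Gaussian random variables. Then there are an integer $m\ge1$ and a constant $b\neq0$ such that, as $t\to\infty$,*
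$$
h_\alpha(X_t)-h_\alpha(Y_t)\sim b\,t^{-m},\qquad I_\alpha(X_t)-I_\alpha(Y_t)\sim-2mb\,t^{-m-1}.
$$
*Moreover, $\hat I_\alpha(X_t)\ne\hat I_\alpha(Y_t)$ for all large $t$. Thus any one of $h_\alpha$, $I_\alpha$, $\hat I_\alpha$, known at an unbounded set of times, determines a law up to congruence within the sub-Gaussian class.*

We first express these quantities through the moment generating function $\phi_X(z)=\mathbb Ee^{zX}$. We then show that their expansions determine the zeros of $\phi_X$ up to one global sign.

### A. Large-time expansion

For sub-Gaussian $X$, put
$$
M_X(z,\varepsilon)=\mathbb E\exp\Big(zX-\frac{\varepsilon^2X^2}2\Big),\qquad F_X(\varepsilon)=\mathbb E\Big[M_X\Big(\frac{\varepsilon Z}{\sqrt\alpha},\varepsilon\Big)^\alpha\Big].
$$
The function $M_X$ is holomorphic for $z\in\mathbb C$ and small complex $\varepsilon$. Its restriction $M_X(\cdot,0)=\phi_X$ is entire of order at most two. In $F_X$, the variable $\varepsilon$ is real.

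Let $\varepsilon=t^{-1/2}$. Since $p_t(x)=(2\pi t)^{-1/2}e^{-x^2/(2t)}M_X(x/t,\varepsilon)$, we have
$$
\int p_t^\alpha dx=\alpha^{-1/2}(2\pi t)^{\frac{1-\alpha}2}F_X(\varepsilon).\tag{3}
$$
Together with (1), this gives
$$
\begin{aligned}
N_\alpha(X_t)&=2\pi\alpha^{\frac1{\alpha-1}}\,t\,F_X(\varepsilon)^{\frac2{1-\alpha}},\\
I_\alpha(X_t)&=\varepsilon^2+\frac{\varepsilon^3}{\alpha-1}\frac{F_X'(\varepsilon)}{F_X(\varepsilon)},\\
\hat I_\alpha(X_t)&=\alpha^{-1/2}(2\pi)^{\frac{1-\alpha}2}\varepsilon^{\alpha+1}\Big(F_X(\varepsilon)+\frac{\varepsilon F_X'(\varepsilon)}{\alpha-1}\Big).
\end{aligned}\tag{4}
$$

**Lemma 1.** *For sub-Gaussian $X$, the function $F_X$ is even and, for each $j$, of class $C^j$ near $0$. Moreover,*
$$
F_X(\varepsilon)=1-\frac{\alpha-1}2\operatorname{Var}(X)\,\varepsilon^2+O(\varepsilon^4).\tag{5}
$$

*Proof.* Evenness follows from the symmetry of $Z$. Suppose $\mathbb Ee^{cX^2}<\infty$. For real $z$ and $\varepsilon\in[-1,1]$, Jensen's inequality and the bound $zX\le z^2/(2c)+cX^2/2$ give
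$$
M_X\ge e^{z\mathbb EX-\mathbb EX^2/2},\qquad|\partial^\beta M_X|\le C_\beta e^{z^2/(2c)}\tag{6}
$$
for every multi-index $\beta$. Hence the first $j$ derivatives in $\varepsilon$ of the integrand defining $F_X$ are bounded by $C_j(1+|Z|)^je^{C_j\varepsilon^2Z^2}$. For small $\varepsilon$ we may therefore differentiate $j$ times under the expectation.

The quadratic part of $M_X^\alpha$ at the origin is
$$
\frac\alpha2(z^2-\varepsilon^2)\mathbb EX^2+\frac{\alpha(\alpha-1)}2z^2(\mathbb EX)^2.
$$
Replacing $z^2$ by its mean $\varepsilon^2/\alpha$ gives (5). ∎

In particular, $F_X$ has a Taylor series at $0$, possibly divergent, and $I_\alpha(X_t)$ has an asymptotic expansion in powers of $1/t$.

### B. Recovering the zeros of the moment generating function

**Proposition 1.** *Let $\alpha>0$ be a non-integer and let $X,Y$ be sub-Gaussian. Let $G$ be a convergent real power series with $G(0)=1$. If $F_X-GF_Y$ has zero Taylor series at $0$, then $\phi_X$ has the same zeros, with multiplicities, as one of $\phi_Y$ and $\phi_{-Y}$.*

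Call a differential equation *solvable at a point* of $\mathbb C^2$ if it has a solution that is holomorphic in both variables near that point. We use the operator
$$
L=\varepsilon^2\partial_z-\alpha z.\tag{7}
$$
We also use the monic Hermite polynomials $H_j$, defined by $e^{sy-s^2/2}=\sum_jH_j(y)s^j/j!$. Their zeros are real and simple, and those of consecutive polynomials strictly interlace. In particular, for $j\ge2$ the largest zero of $H_j$ is positive and is not a zero of any $H_l$ with $l<j$.

*Proof.* **Step 1: a space of relations.** Define
$$
\begin{aligned}
M_1&=M_X(z,\varepsilon),&M_3&=G(\varepsilon)^{1/\alpha}M_Y(z,\varepsilon),\\
M_2&=M_X(-z,\varepsilon),&M_4&=G(\varepsilon)^{1/\alpha}M_Y(-z,\varepsilon).
\end{aligned}
$$
For $c\in\mathbb C^4$, let $D_c=\sum_ic_iM_i^\alpha$, with principal branches near $(0,0)$. Consider the linear space
$$
\mathcal V=\{c\in\mathbb C^4:\ LR=D_c\text{ is solvable at }(0,0)\}.
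$$
If $R$ is holomorphic at $(0,0)$, then $LR$ vanishes there. Since $M_i(0,0)=1$,
$$
c_1+c_2+c_3+c_4=0\qquad\text{for all }c\in\mathcal V.\tag{8}
$$

For $c^*=(1,1,-1,-1)$, the function $D_{c^*}$ is even in $z$, and
$$
\mathbb ED_{c^*}(\varepsilon Z/\sqrt\alpha,\varepsilon)=2\big(F_X(\varepsilon)-G(\varepsilon)F_Y(\varepsilon)\big).
$$
By (6) and Lemma 3 in the Appendix, $c^*\in\mathcal V$.

**Step 2: a loop around a zero.** Let $\mathcal Z$ be the zero set of $\prod_iM_i(\cdot,0)$. It is discrete and does not contain $0$. The germs $M_i^\alpha$ continue analytically along every path in $(\mathbb C\setminus\mathcal Z)\times\{0\}$. By Lemma 4, applied to a chain of discs, such continuation preserves solvability of $LR=D_c$.

Fix $\zeta\in\mathcal Z$, and let $m_i\ge0$ be the order of vanishing of $M_i(\cdot,0)$ at $\zeta$. Put $\omega=e^{2\pi\mathrm i\alpha}$, so that $\omega\ne1$. A loop from $0$ that winds once around $\zeta$, and around no other point of $\mathcal Z$, multiplies $M_i^\alpha$ by $\omega^{m_i}$. Therefore $\mathcal V$ is invariant under
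$$
A_\zeta=\operatorname{diag}(\omega^{m_1},\dots,\omega^{m_4}).
$$

**Step 3: a loop inside a multiple zero.** For $y>0$, let $B_{\zeta,y}$ be the diagonal matrix whose $i$th entry is $\omega$ if $H_{m_i}(y)=0$, and $1$ otherwise. We show that $\mathcal V$ is also invariant under $B_{\zeta,y}$.

The expansion of $M_X$ at $(\zeta,0)$ into homogeneous polynomials is
$$
M_X(\zeta+u,\varepsilon)=\sum_{j\ge0}\frac{\phi_X^{(j)}(\zeta)}{j!}\,\varepsilon^jH_j(u/\varepsilon),
$$
and similarly for $-X,Y,-Y$. Substitute $z=\zeta+u$ and $\varepsilon=uv$. The functions $Q_i(u,v)=u^{-m_i}M_i(\zeta+u,uv)$ are holomorphic wherever $|uv|$ is small, and
$$
Q_i(0,v)=a_iv^{m_i}H_{m_i}(1/v),\qquad Q_i(0,0)=a_i\ne0.\tag{9}
$$
Choose $0<\rho<|\zeta|$ so that all $Q_i$ are holomorphic and nonzero on $P=\{|u|<\rho,\ |v|<\rho\}$.

Fix a path from $0$ to $\zeta+\rho/2$ in $\mathbb C\setminus\mathcal Z$, and continue each $M_i^\alpha$ along it. Choose the branch of $Q_i^\alpha$ on $P$ for which $M_i^\alpha=u^{\alpha m_i}Q_i^\alpha$ near $(u,v)=(\rho/2,0)$, with the principal power of $u$.

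Since $A_\zeta$ is diagonal and preserves $\mathcal V$, the space $\mathcal V$ is spanned by eigenvectors of $A_\zeta$. It suffices to treat one such eigenvector $c$. The numbers $\alpha m_i$ with $c_i\ne0$ then differ by integers. Let $\mu$ be the smallest of them. We have $D_c=u^\mu E_c$, where
$$
E_c=\sum_{i:\,c_i\ne0}c_i\,u^{\alpha m_i-\mu}Q_i^\alpha
$$
is holomorphic on $P$. In the coordinates $(u,v)$, we have $L(u^\mu S)=u^\mu\mathcal LS$ with
$$
\mathcal L=uv^2(u\partial_u-v\partial_v+\mu)-\alpha(\zeta+u).\tag{10}
$$
By Step 2, $\mathcal LS=E_c$ is solvable at $(\rho/2,0)$. By Lemma 5, it is then solvable at $(0,\rho/2)$.

Now move along the axis $u=0$. Take a loop in the $v$-plane, based at $\rho/2$, that avoids $0$ and the zeros of the polynomials in (9). Choose it to wind once around $1/y$ and around no other such zero. Because the zeros are simple, continuation along the loop turns $E_c$ into $E_{c'}$, where $c'=B_{\zeta,y}c$.

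Near the loop, $(v,\varepsilon)$ are coordinates, and in them
$$
\mathcal L=-\varepsilon v^2\partial_v+\mu\varepsilon v-\alpha(\zeta+\varepsilon/v).\tag{11}
$$
Lemma 4 thus shows that $\mathcal LS=E_{c'}$ is solvable at $(u,v)=(0,\rho/2)$. By Lemma 5, it is solvable at $(\rho/2,0)$. Multiplying by $u^\mu$ and returning along the fixed path gives $c'\in\mathcal V$.

**Step 4: separating the four terms.** Let $J$ be the set of indices $i$ for which $M_i(\cdot,0)$ and $M_1(\cdot,0)$ have the same zeros with multiplicities. Each matrix from Steps 2 and 3 has equal diagonal entries at all indices in $J$.

Let $j\notin J$, and choose $\zeta$ at which $m_j\ne m_1$. Put $m=\max(m_1,m_j)$. If $m=1$, let $W=A_\zeta$. If $m\ge2$, let $W=B_{\zeta,y}$, where $y$ is the largest zero of $H_m$. In both cases $W_{11}\ne W_{jj}$. The diagonal matrix
$$
\frac{W-W_{jj}\,\mathrm{Id}}{W_{11}-W_{jj}}
$$
preserves $\mathcal V$, has entry $1$ at every index in $J$, and has entry $0$ at $j$.

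The product of these matrices over $j\notin J$ is the coordinate projection onto $J$. Applying it to $c^*$ and using (8) gives $\sum_{i\in J}c_i^*=0$. Since $1\in J$, the set $J$ must contain $3$ or $4$. ∎

**Remark 1.** For irrational $\alpha$, the number $\omega^m$ determines $m$, so Step 3 and Lemma 5 can be omitted.

*Proof of Theorem 1.* Suppose that $F_X$ and $F_Y$ have the same Taylor series. Apply Proposition 1 with $G=1$. After replacing $Y$ by $-Y$ if necessary, $\phi_X$ and $\phi_Y$ have the same zeros with multiplicities. Both are entire of order at most two and equal $1$ at $0$, so Hadamard's factorization theorem gives
$$
\phi_Y(z)=e^{a_1z+a_2z^2}\phi_X(z).
$$
Here $a_1=\mathbb EY-\mathbb EX$ and $2a_2=\operatorname{Var}(Y)-\operatorname{Var}(X)$. By (5), $a_2=0$. Thus $X$ and $Y$ are congruent, contrary to the hypothesis.

Hence the Taylor series of the even function $F_X-F_Y$ begins with a term $\beta\varepsilon^{2m}$, where $\beta\ne0$ and $m\ge1$. Equations (3) and (4) give the two asymptotic formulas with $b=\beta/(1-\alpha)$. They also show that $\hat I_\alpha(X_t)-\hat I_\alpha(Y_t)$ is asymptotic to a nonzero multiple of $(\alpha-1+2m)\varepsilon^{\alpha+1+2m}$, and $\alpha-1+2m>0$. ∎

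### C. Applications to characterizations of the Gaussian

The next theorem answers the first question of the Introduction for non-integer orders and sub-Gaussian laws. The equivalence of (i) and (iv) is the Rényi counterpart of Zhang's theorem [9].

**Theorem 2.** *Let $\alpha>0$ be a non-integer and let $X$ be sub-Gaussian. The following are equivalent.*

*(i) $X$ is Gaussian.*

*(ii) $I_\alpha(X_t)\operatorname{Var}(X_t)=1$ at an unbounded set of times.*

*(iii) $N_\alpha(X_t)$ agrees with an affine function of $t$ at an unbounded set of times.*

*(iv) The asymptotic expansion of $I_\alpha(X_t)$ in powers of $1/t$ has a positive radius of convergence.*

*Proof.* By (2), statement (i) implies the other three.

Conversely, a function that has a Taylor expansion to every order at $0$, and vanishes along a nonzero sequence tending to $0$, has zero Taylor series. By (4), each of (ii) and (iv) therefore implies that the Taylor series of $F_X'/F_X$ converges. Statement (iii) implies the same for $F_X^{2/(1-\alpha)}$.

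In every case the Taylor series $G$ of $F_X$ converges. Apply Proposition 1 with $Y=0$, for which $F_Y=\phi_Y=1$. It follows that $\phi_X$ has no zeros. By Hadamard's theorem, $\phi_X(z)=e^{a_1z+a_2z^2}$, so $X$ is Gaussian. ∎

## III. Integer orders

Fix an integer $\alpha=k\ge2$. Let $\xi_1,\dots,\xi_k$ be independent copies of $X$, with average $\bar\xi$. Integrating a product of $k$ Gaussian kernels in (3) gives
$$
F_X(\varepsilon)=\mathbb E\exp\Big(-\frac{\varepsilon^2}2\sum_{i=1}^k(\xi_i-\bar\xi)^2\Big).\tag{12}
$$

**Remark 2.** Since $\sum(\xi_i-\bar\xi)^2\le\sum\xi_i^2$, the function in (12) is holomorphic near $0$ for every sub-Gaussian $X$. At integer orders, statement (iv) of Theorem 2 is therefore always true.

### A. Non-congruent laws with the same curve

**Theorem 3.** *For every integer $k\ge2$ there is $\eta_k>0$ with the following property. Let $0<\eta<\eta_k$, and let $Y$ have the law $\big(\delta_0+\eta\,\mathcal N(0,1)\big)/(1+\eta)$. Then there is a sub-Gaussian $X\ge0$ such that*
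$$
h_k(X_t)=h_k(Y_t)\quad\text{and}\quad I_k(X_t)=I_k(Y_t)\qquad\text{for all }t>0.
$$

Since $Y$ is unbounded in both directions, $X$ and $Y$ are not congruent. For $k=2$, the construction below amounts to a Wiener–Hopf factorization.

By (12), it suffices to match the laws of the seminorm
$$
\|x\|^2:=\frac k{k-1}\sum_{i=1}^k(x_i-\bar x)^2=|x|^2-\frac2{k-1}\sum_{i<l}x_ix_l.\tag{13}
$$
Each coordinate vector has seminorm $1$. For $j\le k$, we regard $\mathbb R^j$ as a subspace of $\mathbb R^k$ by appending zeros.

For integrable $f_1,\dots,f_j$ on $(0,\infty)$, let $T_j(f_1,\dots,f_j)$ be the density of the image of $\prod_if_i(x_i)\,dx$ under $x\mapsto\|x\|$. The map $T_j$ is multilinear and preserves nonnegativity. Write $T_j(f)=T_j(f,\dots,f)$, and note that $T_1(f)=f$.

We need one elementary estimate. Let $a\ge1$ and $d\ge0$ be integers, and let $c>0$. The image of $e^{-c|v|^2}du\,dv$ on $\mathbb R^a\times\mathbb R^d$ under the Euclidean norm has density
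$$
\Lambda(r)=C_a\,r^{a-1}\int_{|v|<r}\Big(1-\frac{|v|^2}{r^2}\Big)^{\frac a2-1}e^{-c|v|^2}dv,
$$
where the integral equals $1$ if $d=0$. The contribution of $|v|<r/2$ to the integral is bounded above, and is bounded away from zero for $r\ge1/2$. The remaining contribution is $O(r^de^{-cr^2/4})$. Hence
$$
\Lambda(r)\le Cr^{a-1}\quad(r>0),\qquad\Lambda(r)\ge C^{-1}r^{a-1}\quad(r\ge1/2).\tag{14}
$$

**Lemma 2.** *Let $\ell(r)=(1+r)^me^{-br^2}$ with $m\ge0$ and $b>0$. Then $T_j(\ell)\le C\ell$ for $2\le j\le k$, where $C$ depends only on $k,m,b$.*

*Proof.* At the cost of a factor $j$, restrict to the part of $(0,\infty)^j$ where $x_1$ is the largest coordinate. Put $y=(x_2,\dots,x_j)$, $s=x_2+\dots+x_j$ and $r=\|x\|$. By (13) and the triangle inequality,
$$
|x|^2\ge r^2+\frac{2x_1s}{k-1}\ge r^2+\frac{2|y|^2}{k-1},\qquad x_1\le r+s.
$$
Consequently
$$
\prod_{i=1}^j\ell(x_i)\le\ell(r)(1+s)^{mj}e^{-\frac{2b}{k-1}|y|^2}\le C\ell(r)e^{-c|y|^2}.
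$$

It remains to show that $r$ has a bounded density under $e^{-c|y|^2}dx_1dy$ on all of $\mathbb R^j$. Completing the square gives $r^2=u^2+q(y)$, where $u=x_1-s/(k-1)$ and $q$ is a positive semidefinite quadratic form. Diagonalize $q$, rescale so that $q=|v|^2$, and integrate out its kernel. The resulting measure is at most $Ce^{-c'|v|^2}du\,dv$. Now apply (14) with $a=1$. ∎

*Proof of Theorem 3.* Let $0<\eta\le1$. Constants below depend only on $k$.

Let $\lambda_j$ be the density of $\|(Z_1,\dots,Z_j)\|$, where the $Z_i$ are independent standard Gaussians. Put $\kappa=(k-1)/k$ and
$$
\ell_1(r)=e^{-r^2/2},\qquad\ell_j(r)=(1+r)^{j-2}e^{-\kappa r^2/2}\quad(2\le j\le k).
$$
Then $\ell_1\le\dots\le\ell_k$ and $\lambda_1=\sqrt{2/\pi}\,\ell_1$.

For $j\ge2$, an orthogonal change of variables gives
$$
\kappa\|(Z_1,\dots,Z_j)\|^2=|U|^2+(1-j/k)V^2,
$$
with $(U,V)$ standard Gaussian in $\mathbb R^{j-1}\times\mathbb R$. Thus $\lambda_j(r)$ is a constant multiple of $e^{-\kappa r^2/2}\Lambda(\sqrt\kappa\,r)$ with $a=j-1$. Here $d=1$ and $c=j/(2(k-j))$ if $j<k$, while $d=0$ if $j=k$. By (14),
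$$
\lambda_j\le C\ell_j,\qquad\ell_j\le C(\lambda_j+\lambda_1).
$$
The positive function $g=\frac1k\sum_{j=1}^k\binom kj\eta^j\lambda_j$ therefore satisfies
$$
C^{-1}\sum_{i=1}^k\eta^i\ell_i\le g\le C\sum_{i=1}^k\eta^i\ell_i.\tag{15}
$$

Let $j\ge2$, and bound $T_j(g)$ using (15) and multilinearity. If $i$ is the largest of $i_1,\dots,i_j$, Lemma 2 gives
$$
\eta^{i_1+\dots+i_j}T_j(\ell_{i_1},\dots,\ell_{i_j})\le\eta^{i+1}T_j(\ell_i)\le C\eta^{i+1}\ell_i.
$$
Summing and using (15) again, we obtain
$$
T_j(g)\le C\eta g\qquad(2\le j\le k).\tag{16}
$$

Consider the complete metric space $\{f:0\le f\le g\}$ with distance $\operatorname{ess\,sup}|f-\tilde f|/g$, and the map
$$
\Phi(f)=g-\frac1k\sum_{j=2}^k\binom kjT_j(f).
$$
If $f,\tilde f$ lie in this space and $|f-\tilde f|\le\theta g$, then $|T_j(f)-T_j(\tilde f)|\le j\theta T_j(g)$. By (16), for small $\eta$ the map $\Phi$ is a contraction of the space into itself. Its fixed point $f$ satisfies
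$$
\sum_{j=1}^k\binom kjT_j(f)=\sum_{j=1}^k\binom kj\eta^j\lambda_j.
$$

After adding $\delta_0$ to both sides, this says that $(\delta_0+f\,dx)^{\otimes k}$ and $(\delta_0+\eta\,\mathcal N(0,1))^{\otimes k}$ have the same image under $\|\cdot\|$. Comparing total masses gives $\int f=\eta$.

Let $X$ have the law $(\delta_0+f\,dx)/(1+\eta)$. It is nonnegative, and it is sub-Gaussian because $f\le g$. By (12), $F_X=F_Y$. Equations (3) and (1) complete the proof. ∎

### B. Application to random vectors

**Corollary 1.** *Let $n\ge1$ and $\alpha\in(0,1)\cup(1,\infty)$. The values $h_\alpha(X+K^{1/2}Z)$, for all positive definite $K$, determine every law on $\mathbb R^n$ within the sub-Gaussian class, up to $X\mapsto\pm X+a$, if and only if $\alpha$ is not an integer.*

*Proof.* By a linear change of variables, the data are equivalent to the values $h_\alpha(AX+Z)$ for positive definite $A$. For bounded $A$, the densities of $AX+Z$ have a common bound $Ce^{-c|x|^2}$. By dominated convergence, the data extend to $A=\varepsilon\theta\theta^T$ with $|\theta|=1$. They therefore determine the entropy curve of each projection $\langle\theta,X\rangle$.

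Let $\alpha$ be a non-integer, and let $X,Y$ be centered with the same data. Theorem 1, applied to each projection, gives
$$
\big(\phi_Y(z)-\phi_X(z)\big)\big(\phi_Y(z)-\phi_X(-z)\big)=0\qquad(z\in\mathbb R^n),
$$
where now $\phi_X(z)=\mathbb Ee^{\langle z,X\rangle}$. Both factors are real analytic, so one of them vanishes identically.

For integer $\alpha$, place the two variables of Theorem 3 on the first coordinate axis. For a scalar variable $\xi$, the entropy $h_\alpha(\xi Ae_1+Z)$ equals $h_\alpha(|Ae_1|\xi+Z_1)$ plus a constant depending only on $n$ and $\alpha$. The two vectors thus have the same data. ∎

## IV. Concluding remarks

For $\alpha\neq1$, the Rényi–Fisher information along heat flow determines sub-Gaussian laws on the line up to congruence exactly when $e^{2\pi\mathrm i\alpha}\ne1$. In particular, the two laws of Theorem 3 cannot be distinguished at order $k$, yet every non-integer order distinguishes them, however close it is to $k$.

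The uniqueness proof assumes that both laws are sub-Gaussian, since it needs $M_X$ and $M_Y$ to be holomorphic in $\varepsilon$ at $0$. We do not know how far this assumption can be weakened. The proof does not cover $\alpha=1$, where $M^\alpha$ is replaced by $M\log M$ and the monodromy is no longer diagonal. Finally, the laws in Theorem 3 are unbounded, and we do not know whether bounded examples exist for every $k\ge3$.

## Appendix: Lemmas used in the proofs

**Lemma 3.** *Let $D(z,\varepsilon)$ be holomorphic near $(0,0)$ and even in $z$. Suppose that $D$ is also defined and continuous for all real $z$ and small real $\varepsilon$, with $|D|\le Ce^{Cz^2}$ there. If*
$$
\mathbb ED(\varepsilon Z/\sqrt\alpha,\varepsilon)=O(\varepsilon^N)\quad\text{for every }N,
$$
*then $LR=D$ is solvable at $(0,0)$, where $L$ is given by (7).*

*Proof.* For small $\rho$, the function
$$
R(z,\varepsilon)=\varepsilon^{-2}\int_0^z\exp\Big(\frac{\alpha(z^2-w^2)}{2\varepsilon^2}\Big)D(w,\varepsilon)\,dw
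$$
is holomorphic on $\{|z|<\rho,\ 0<|\varepsilon|<\rho\}$, is odd in $z$, and satisfies $LR=D$. We show that it extends across $\varepsilon=0$.

Write $D=\sum_jd_j(\varepsilon)z^{2j}$ and $R=\sum_jr_j(\varepsilon)z^{2j+1}$. The equation reads $(2j+1)\varepsilon^2r_j-\alpha r_{j-1}=d_j$, with $r_{-1}=0$. By induction,
$$
\frac{(2j+1)!!\,\varepsilon^{2j+2}}{\alpha^j}\,r_j(\varepsilon)=\sum_{l=0}^j\frac{(2l-1)!!\,\varepsilon^{2l}}{\alpha^l}\,d_l(\varepsilon).\tag{17}
$$
The right side is the expectation of $\sum_{l\le j}d_l(\varepsilon)z^{2l}$ at $z=\varepsilon Z/\sqrt\alpha$. For real $z$ and small real $\varepsilon$,
$$
\Big|D(z,\varepsilon)-\sum_{l\le j}d_l(\varepsilon)z^{2l}\Big|\le C_j|z|^{2j+2}e^{Cz^2}.
$$
This follows from Cauchy's estimates when $|z|\le\rho/2$, and from the growth bound otherwise.

By the hypothesis, the right side of (17) is therefore $O(\varepsilon^{2j+2})$ for real $\varepsilon$. Being holomorphic, it is divisible by $\varepsilon^{2j+2}$. So every $r_j$ is holomorphic at $0$.

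In the Laurent expansion of $R$ in $\varepsilon$, each coefficient of a negative power is thus a holomorphic function of $z$ with zero Taylor series. All these coefficients vanish. ∎

**Lemma 4.** *Let $U\subset\mathbb C$ be a disc. Let $a,b,D$ be holomorphic on $U\times\{|\varepsilon|<\rho\}$, with $a\ne0$ whenever $\varepsilon\ne0$. If $a\,\partial_xR+bR=D$ is solvable at one point of $U\times\{0\}$, then it is solvable at every such point.*

*Proof.* Let $R$ be a solution on $U_0\times\{|\varepsilon|<\rho'\}$, where $U_0\subset U$ is a disc. For $0<|\varepsilon|<\rho'$, the equation is linear and nonsingular in $x$. Variation of constants extends $R$ holomorphically to $U\times\{0<|\varepsilon|<\rho'\}$. The Laurent coefficients of the negative powers of $\varepsilon$ are holomorphic on $U$ and vanish on $U_0$. Hence they vanish on $U$. ∎

**Lemma 5.** *Let $P=\{|u|<\rho,\ |v|<\rho\}$ with $0<\rho<|\zeta|$. Let $E$ be holomorphic on $P$, and let $\mathcal L$ be given by (10). If $\mathcal LS=E$ is solvable at one point of $P\cap\{uv=0\}$, then it is solvable at every such point.*

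*Proof.* Put $\varepsilon=uv$. Where $u\ne0$, in the coordinates $(u,\varepsilon)$,
$$
\mathcal L=\varepsilon^2\partial_u+\mu\varepsilon^2/u-\alpha(\zeta+u).
$$
Where $v\neq0$, we have (11). By Lemma 4, solvability at one point of a punctured axis implies solvability along that punctured axis. Solvability at the origin implies solvability at nearby points of both axes. It therefore suffices to pass from either punctured axis to the origin.

Rewrite the equation as $S=TS+E_0$, where
$$
T=\frac{uv^2}{\alpha(\zeta+u)}(u\partial_u-v\partial_v+\mu),\qquad E_0=-\frac E{\alpha(\zeta+u)}.
$$
The operator $T$ maps multiples of $(uv)^N$ to multiples of $(uv)^{N+1}$. The difference of two local solutions is thus divisible by every power of $uv$. So the local solution at any point of the axes is unique.

Suppose the equation is solvable along the punctured axis $v=0$. By uniqueness and compactness, the local solutions glue to a solution $S$ on
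$$
W=\{\rho/3<|u|<2\rho/3,\ |v|<\rho'\}
$$
for some $0<\rho'<\rho$. Let
$$
\Omega=\{(u,v)\in P:\ 0<|uv|<\rho\rho'/3\}.
$$
Each level curve $uv=\varepsilon$ in $\Omega$ is the annulus $|\varepsilon|/\rho<|u|<\rho$. On it the equation is a nonsingular linear differential equation. The subannulus $\rho/3<|u|<2\rho/3$ lies in $W$ and carries the single-valued solution $S$. Since this subannulus contains a generator of the fundamental group, $S$ extends to a single-valued solution on the whole annulus. The extension depends holomorphically on $\varepsilon$.

Thus $S$ is holomorphic on the connected Reinhardt domain $\Omega$, and has a Laurent expansion $\sum_{i,j\in\mathbb Z}s_{ij}u^iv^j$ there. Because $S$ extends across $v=0$ in $W$, we have $s_{ij}=0$ for $j<0$. For every $N$,
$$
S=T^NS+\sum_{l<N}T^lE_0.
$$
The sum is holomorphic on $P$, while $T^NS$ contains only monomials with $j\ge N$. Hence $s_{ij}=0$ whenever $i<0$ and $j<N$. As $N$ is arbitrary, the Laurent series is a power series. It converges absolutely at a point with both coordinates nonzero, so it defines a solution near the origin.

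If we start from the punctured axis $u=0$, the same argument applies with $u$ and $v$ exchanged, because $T$ also raises the lowest power of $u$ by at least one. ∎

## References

[1] H. Wu and L. Yu, "Entropic isoperimetric and Cramér–Rao inequalities for Rényi–Fisher information," arXiv:2504.01837, 2025.

[2] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] M. Ledoux, "Heat flow derivatives and minimum mean-square error in Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] P. Mansanarez, G. Poly and Y. Swan, "Derivatives of entropy and the MMSE conjecture," arXiv:2311.04831, 2023.

[5] "A counterexample to the MMSE conjecture," arXiv:2612.27963, 2026.

[6] J. Rosenblatt and P. D. Seymour, "The structure of homometric sets," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

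[7] A. M. Kagan, Yu. V. Linnik and C. R. Rao, *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[8] W. Ejsmont and F. Lehner, "Sample variance in free probability," arXiv:1607.06586, 2016.

[9] Y. Zhang, "Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity," arXiv:2609.15048, 2026.

[10] B. Malgrange, "Intégrales asymptotiques et monodromie," *Ann. Sci. École Norm. Sup. (4)*, vol. 7, 1974.

[11] F. Pham, "Vanishing homologies and the $n$ variable saddlepoint method," in *Singularities, Part 2*, Proc. Sympos. Pure Math., vol. 40, 1983.
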